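\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}
\newcommand{\trace}{\operatorname{trace}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\bTheta}{\boldsymbol{\Theta}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}

\title{A direct proof of the block diagonal conditions\\ for the joint graphical lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The joint graphical lasso estimates several related Gaussian graphical models at once. Danaher, Wang and Witten found necessary and sufficient conditions for the estimates to be block diagonal, under a fused lasso penalty with two classes and under a group lasso penalty with any number of classes. We give a short, self-contained proof of their theorems. One identity for the penalized log likelihood yields both necessity and sufficiency. The fused lasso conditions then follow by taking the median of three numbers, and the group lasso condition follows from the Cauchy--Schwarz inequality. The proof uses no Karush--Kuhn--Tucker conditions, subgradients, duality or case analysis.

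\medskip
\noindent{\bf Keywords}: covariance thresholding; fused lasso; Gaussian graphical model; graphical lasso; group lasso; screening rule
\end{abstract}

\section{Introduction}

A Gaussian graphical model joins two of $p$ features by an edge when the corresponding entry of the precision matrix is nonzero. The graphical lasso \citep{YL,FHT08} estimates this matrix by maximizing an $\ell_1$-penalized log likelihood. The connected components of the estimated network can be found in advance by thresholding the empirical covariance matrix \citep{WFS,MH}, so a large problem can often be replaced by many small ones.

\citet{DWW} introduced the \emph{joint graphical lasso} for observations that fall into $K$ related classes. Their main theoretical results, Theorems 1 and 2 of that paper, carry the thresholding rule over to this setting. They prove them by solving the Karush--Kuhn--Tucker (KKT) equations for the subgradients of the penalties, one case at a time. Here we prove the same theorems by comparing two values of the objective.

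The idea is visible in a toy example with one class, two features and $n$ observations. Let the precision matrix have diagonal entries $a$ and $b$, and move its off-diagonal entry from $0$ to $t$. With empirical covariance $S_{12}$ and tuning parameter $\lambda$, the penalized log likelihood falls by
\[
2\left(\lambda|t|+nS_{12}t\right)-n\log\left(1-\frac{t^2}{ab}\right).
\]
The logarithmic contribution is positive for $t\neq0$, but only of order $t^2$. Hence no move helps exactly when $\lambda|t|+nS_{12}t\geq0$ for all $t$, that is, when $|nS_{12}|\leq\lambda$. The same reasoning works for all $p$ and $K$.

Section~\ref{sec:jgl} recalls the optimization problem, and Section~\ref{sec:results} states the results. Section~\ref{sec:related} compares the argument with earlier ones and credits its ingredients. Section~\ref{sec:discussion} is a brief discussion. The entire proof is in Appendix~1. Appendix~2, which that proof does not need, treats an extension.

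\section{The joint graphical lasso}
\label{sec:jgl}

Features are indexed by $i,j\in\{1,\ldots,p\}$ and classes by $k\in\{1,\ldots,K\}$. Class $k$ has sample size $n_k>0$ and empirical covariance matrix $\bS^{(k)}$. We write $\bTheta=(\bTheta^{(1)},\ldots,\bTheta^{(K)})$ for a tuple of symmetric $p\times p$ matrices, and call the tuple positive definite if each member is. Entries in the same position are collected into vectors in $\mathbb{R}^K$:
\[
\btheta_{ij}=\bigl(\theta^{(1)}_{ij},\ldots,\theta^{(K)}_{ij}\bigr)^T,
\qquad
\bs_{ij}=\bigl(n_1S^{(1)}_{ij},\ldots,n_KS^{(K)}_{ij}\bigr)^T .
\]

\subsection{The optimization problem}

The joint graphical lasso maximizes
\begin{equation}
F(\bTheta)=\sum_{k=1}^K n_k\left\{\log\det\bTheta^{(k)}-\trace\bigl(\bS^{(k)}\bTheta^{(k)}\bigr)\right\}
-\sum_{i\neq j}\phi(\btheta_{ij})-P_0(\bTheta)
\label{eq:F}
\end{equation}
over positive definite $\bTheta$. Here $P_0$ depends only on the diagonal entries, and $\phi:\mathbb{R}^K\to[0,\infty)$ satisfies $\phi(c\bt)=|c|\,\phi(\bt)$ for all real $c$.

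Throughout, $\hat\bTheta$ is any maximizer of \eqref{eq:F}. The theorems describe this estimate, so, as in the original paper, they presuppose that it exists.

\subsection{The two penalty functions}

Let $\lambda_1,\lambda_2\geq0$. The \emph{fused graphical lasso} (FGL) takes
\[
\phi(\bt)=\lambda_1\|\bt\|_1+\lambda_2\sum_{k<k'}|t_k-t_{k'}|,
\qquad
P_0(\bTheta)=\lambda_2\sum_i\sum_{k<k'}\bigl|\theta^{(k)}_{ii}-\theta^{(k')}_{ii}\bigr| .
\]
The \emph{group graphical lasso} (GGL) takes
\[
\phi(\bt)=\lambda_1\|\bt\|_1+\lambda_2\|\bt\|_2,
\qquad P_0(\bTheta)=0 .
\]

\section{Block diagonal solutions for FGL and GGL}
\label{sec:results}

Fix a partition of the features into sets $C_1$ and $C_2$. Call $\bTheta$ \emph{block diagonal} if $\btheta_{ij}=\mathbf{0}$ whenever $i\in C_1$ and $j\in C_2$. This means that none of the $K$ networks has an edge between $C_1$ and $C_2$.

Our one lemma reduces the question to an inequality in $\mathbb{R}^K$.

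\begin{lemma}
\label{lem}
For the problem \eqref{eq:F}, statements (A) and (B) are equivalent.
\begin{enumerate}
\item[(A)] $\hat\bTheta$ is block diagonal.
\item[(B)] For every $i\in C_1$ and $j\in C_2$, the vector $\bs=\bs_{ij}$ satisfies
\begin{equation}
|\bs^T\bt|\leq\phi(\bt)\quad\text{for all }\bt\in\mathbb{R}^K.
\label{eq:test}
\end{equation}
\end{enumerate}
\end{lemma}

Evaluating \eqref{eq:test} for the two penalties gives the two theorems, which keep their original numbers. We write $x_+=\max(x,0)$.

\begin{theorem}[\citealp{DWW}]
\label{thm:fgl}
When $K=2$, the FGL estimate is block diagonal if and only if, for all $i\in C_1$ and $j\in C_2$,
\begin{equation}
|n_1S^{(1)}_{ij}|\leq\lambda_1+\lambda_2,\qquad
|n_2S^{(2)}_{ij}|\leq\lambda_1+\lambda_2,\qquad
|n_1S^{(1)}_{ij}+n_2S^{(2)}_{ij}|\leq2\lambda_1 .
\label{eq:fgl}
\end{equation}
When $K>2$, it is block diagonal provided that $|n_kS^{(k)}_{ij}|\leq\lambda_1$ for all $k$, $i\in C_1$ and $j\in C_2$.
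\end{theorem}

\begin{theorem}[\citealp{DWW}]
\label{thm:ggl}
For any $K\geq2$, the GGL estimate is block diagonal if and only if, for all $i\in C_1$ and $j\in C_2$,
\begin{equation}
\sum_{k=1}^K\bigl(|n_kS^{(k)}_{ij}|-\lambda_1\bigr)_+^2\leq\lambda_2^2 .
\label{eq:ggl}
\end{equation}
\end{theorem}

\section{Relationship to previous proofs}
\label{sec:related}

Like \citet{WFS} and \citet{MH}, \citet{DWW} assemble a candidate from solutions on $C_1$ and $C_2$ and ask when it satisfies the KKT conditions. Exact rules for fused penalties with more than two classes were later given by \citet{ZSP}, \citet{Yang} and \citet{WLL}. The last two papers pass from the KKT system to \eqref{eq:test} by linear programming duality. They then decide \eqref{eq:test} by classifying the extreme rays of a family of polyhedral cones. So the inequality \eqref{eq:test} is not new; for convex $\phi$ it is the usual description of the subdifferential at zero.

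The closest precedents for our method are \citet{Mohan} and \citet{Tan}, who study node-based and hub penalties. They obtain sufficient conditions, of the same kind as the $K>2$ clause of Theorem~\ref{thm:fgl}, by deleting the entries outside the blocks and comparing objective values. The implication (B)~$\Rightarrow$~(A) below follows their idea. For their penalties the necessary conditions are derived separately and do not match the sufficient ones. \citet{Vu} explains exact thresholding for a much wider class of estimators through group invariance and convex analysis.

The other ingredients are also classical. The positivity of the remainder in our identity \eqref{eq:key} is Fischer's determinant inequality \citep[Section~7.8]{HJ}, which we prove rather than quote. The soft-thresholded vector used for GGL is familiar from the sparse group lasso \citep{FHT10}. The level set formula of Appendix~2 is the one behind the Lov\'asz extension of a cut function \citep{Lovasz,Bach}.

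Our contribution is to combine these ideas so that the exact theorems need no optimality theory. This saves work in three places.
(1)~Necessity and sufficiency are read from one identity, which leads straight to \eqref{eq:test}. The KKT system, the subgradient calculus and the duality step all disappear.
(2)~No multipliers have to be found. For FGL, the original proof constructs three multipliers in each of two cases and checks their ranges, and the proofs of \citet{Yang} and \citet{WLL} classify extreme rays. One substitution replaces this work. For GGL, one inequality replaces two families of piecewise defined multipliers.
(3)~We work with the given maximizer, so we need neither solutions of the subproblems nor uniqueness. We also never divide by $\lambda_1$ or $\lambda_2$, so zero tuning parameters need no separate treatment.

\section{Discussion}
\label{sec:discussion}

The screening rules are exact because entries between blocks always lower the log determinant, but only at second order, while the trace and the penalty respond at first order. Convexity of $\phi$ and the form of the diagonal penalty play no part. For a new penalty of the form in \eqref{eq:F}, finding the exact rule therefore amounts to deciding \eqref{eq:test}. Lemma~\ref{lem} does not cover penalties that couple different positions $(i,j)$, such as those of \citet{Mohan}.

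\section*{Appendix 1: Proofs of Theorems \ref{thm:fgl} and \ref{thm:ggl}}

\subsection*{Preliminaries: proof of Lemma \ref{lem}}

Let $\bB$ and $\bB+\bE$ be positive definite tuples, where $\bB$ is block diagonal and $\bE$, with entry vectors $\be_{ij}$, vanishes on the two diagonal blocks. Let $\mu_{k1},\ldots,\mu_{kp}$ be the eigenvalues of the symmetric matrix
\[
\bM^{(k)}=(\bB^{(k)})^{-1/2}\,\bE^{(k)}\,(\bB^{(k)})^{-1/2}.
\]
They exceed $-1$ because $\mathbf{I}+\bM^{(k)}$ is positive definite. They sum to zero because $\bM^{(k)}$ also vanishes on the diagonal blocks. Since $\det(\bB^{(k)}+\bE^{(k)})=\det\bB^{(k)}\prod_r(1+\mu_{kr})$, substitution in \eqref{eq:F} gives
\begin{equation}
F(\bB)-F(\bB+\bE)
=2\sum_{i\in C_1,\,j\in C_2}\left\{\phi(\be_{ij})+\bs_{ij}^T\be_{ij}\right\}
+\underbrace{\sum_{k,r}n_k\left\{\mu_{kr}-\log(1+\mu_{kr})\right\}}_{R}.
\label{eq:key}
\end{equation}
The function $\mu-\log(1+\mu)$ is positive for $\mu\neq0$ and is $O(\mu^2)$ near zero. In particular, $R>0$ unless $\bE=\mathbf{0}$.

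\medskip
\noindent\emph{(B) $\Rightarrow$ (A).}
Write $\hat\bTheta=\bB+\bE$, where $\bB$ keeps the diagonal blocks of $\hat\bTheta$ and is therefore positive definite. The left side of \eqref{eq:key} is at most zero by optimality, and the first sum is nonnegative by (B). Hence $R\leq0$, and so $\bE=\mathbf{0}$.

\medskip
\noindent\emph{(A) $\Rightarrow$ (B).}
Fix $i\in C_1$, $j\in C_2$ and $\bt\in\mathbb{R}^K$. Take $\bB=\hat\bTheta$, and let $\bE$ be zero except for $\be_{ij}=\be_{ji}=\varepsilon\bt$. For small $\varepsilon>0$ the tuple $\bB+\bE$ is positive definite. The $\mu_{kr}$ are proportional to $\varepsilon$, so optimality and \eqref{eq:key} give
\[
0\leq2\varepsilon\left\{\phi(\bt)+\bs_{ij}^T\bt\right\}+O(\varepsilon^2).
\]
Thus $\phi(\bt)+\bs_{ij}^T\bt\geq0$. Applying this to $\bt$ and $-\bt$ gives \eqref{eq:test}. \qed

\subsection*{Proof of Theorem \ref{thm:fgl}}

By Lemma~\ref{lem}, we need only decide \eqref{eq:test} for a single vector $\bs=\bs_{ij}$.

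Let $K=2$. The inequalities \eqref{eq:fgl} are \eqref{eq:test} at $\bt=(1,0)^T$, $(0,1)^T$ and $(1,1)^T$, so they are necessary. For sufficiency, take any $\bt$, let $m$ be the median of $0,t_1,t_2$, and put $a=t_1-m$ and $b=t_2-m$. The median of three numbers lies between any two of them, so
\[
|t_1|=|a|+|m|,\qquad |t_2|=|b|+|m|,\qquad |t_1-t_2|=|a|+|b| .
\]
Therefore \eqref{eq:fgl} gives
\[
|\bs^T\bt|=|s_1a+s_2b+(s_1+s_2)m|
\leq(\lambda_1+\lambda_2)(|a|+|b|)+2\lambda_1|m|=\phi(\bt).
\]

For $K>2$, if every $|s_k|\leq\lambda_1$, then $|\bs^T\bt|\leq\lambda_1\|\bt\|_1\leq\phi(\bt)$. \qed

\subsection*{Proof of Theorem \ref{thm:ggl}}

Again we decide \eqref{eq:test} for $\bs=\bs_{ij}$. Put $u_k=\sgn(s_k)(|s_k|-\lambda_1)_+$, so that \eqref{eq:ggl} reads $\|\bu\|_2\leq\lambda_2$. We have $|s_k|\leq\lambda_1+|u_k|$, with equality whenever $u_k\neq0$. By the Cauchy--Schwarz inequality,
\[
|\bs^T\bt|\leq\lambda_1\|\bt\|_1+\|\bu\|_2\|\bt\|_2,
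\qquad\text{with equality at }\bt=\bu .
\]
So $\|\bu\|_2\leq\lambda_2$ implies \eqref{eq:test}. Conversely, \eqref{eq:test} at $\bt=\bu$ gives $\|\bu\|_2^2\leq\lambda_2\|\bu\|_2$, and hence $\|\bu\|_2\leq\lambda_2$. \qed

\section*{Appendix 2: The exact FGL condition for any number of classes}

Lemma~\ref{lem} also gives a short proof of the sharp form of Theorem~\ref{thm:fgl} for $K>2$. With unit class weights and no diagonal penalty, this is Theorem~6 of \citet{WLL}; see also \citet{ZSP}.

\begin{theorem}
For any $K\geq2$, the FGL estimate is block diagonal if and only if, for all $i\in C_1$, $j\in C_2$ and $A\subseteq\{1,\ldots,K\}$,
\begin{equation}
\Bigl|\sum_{k\in A}n_kS^{(k)}_{ij}\Bigr|\leq\lambda_1|A|+\lambda_2|A|\,(K-|A|).
\label{eq:cut}
\end{equation}
\end{theorem}

\begin{proof}
Inequality \eqref{eq:cut} is \eqref{eq:test} for $\bs=\bs_{ij}$ at the indicator vector of $A$, so it is necessary by Lemma~\ref{lem}. For sufficiency, take any $\bt$, and for real $x$ define $\bt(x)$ by
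\[
t_k(x)=1_{\{t_k>x\}}-1_{\{0>x\}} .
\]
Each $\bt(x)$ is an indicator vector or the negative of one, so \eqref{eq:cut} gives $|\bs^T\bt(x)|\leq\phi(\bt(x))$. For real $a$ and $b$, the function $x\mapsto1_{\{a>x\}}-1_{\{b>x\}}$ has integral $a-b$, and its absolute value has integral $|a-b|$. Applying this to each term of $\bs^T\bt$ and of $\phi(\bt)$, we obtain
\[
|\bs^T\bt|=\Bigl|\int\bs^T\bt(x)\,dx\Bigr|\leq\int\phi(\bt(x))\,dx=\phi(\bt).
\]
This is \eqref{eq:test}, and Lemma~\ref{lem} finishes the proof.
\end{proof}

\end{document}
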